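# A SHORT PROOF OF LOCAL CONVERGENCE FOR A NONMONOTONE FILTER SQP METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gould, Loh, and Robinson [*SIAM J. Optim.*, 25 (2015), pp. 1885–1911] showed that their nonmonotone filter SQP method converges superlinearly, and quadratically when the Hessian of the Lagrangian is locally Lipschitz. Their theorem assumes convergence to a KKT point satisfying the strong second-order sufficient conditions, bounded and uniformly positive-definite predictor matrices, and a penalty parameter that settles above the largest multiplier. We give a short, self-contained proof of the same theorem under the same assumptions, using only Taylor expansions and linear algebra. One lower bound on the model of the penalty function controls all of the acceptance tests. An induction over the successful iterates that are closest so far to the solution then shows that backtracking eventually stops.

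**Key words.** filter, watchdog technique, Maratos effect, penalty function, sequential quadratic programming, local convergence

**AMS subject classifications.** 49M15, 65K05, 90C30, 90C55

## 1. Introduction.

This paper concerns the rate of convergence of a filter method for the problem

$$\underset{x\in\mathbb{R}^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)\ge 0, \tag{1.1}$$

with $f:\mathbb{R}^n\to\mathbb{R}$ and $c:\mathbb{R}^n\to\mathbb{R}^m$ twice continuously differentiable. Sequential quadratic programming (SQP) methods [1] converge quickly once they take full steps. However, a full step may increase both the objective and the constraint violation arbitrarily close to a solution, so that a merit function or a filter [5] rejects it. This is the Maratos effect [9]. Remedies for filter methods include second-order corrections [13], a filter based on the Lagrangian [12], and an additional nonmonotone filter [11]. Gould, Loh, and Robinson [7] instead added a watchdog strategy [2] to their restoration-free method [6]. Their main result, [7, Theorem 4.7], gives fast local convergence under Assumptions 3.1–3.3 below.

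The proof in [7], which is the only one we know, combines several analyses. Active-set identification and the rates are taken from [8]. The ratio of actual to predicted decrease over two steps is taken from [3, Theorem 15.3.7]. Feasible and infeasible iterates are treated in separate lemmas that draw on [6]. For acceptability to the filter, the reader is asked to follow the proofs of [13, Lemmas 4.5 and 4.6, Theorem 4.7].

After recalling the algorithm (section 2), we prove the full theorem without any of these results (section 3). Let $e$ be the distance from an iterate to the solution. The penalty function at that iterate exceeds the optimal value by at least a multiple of $e^2$, and the models predict a decrease of at most this gap plus $o(e^2)$. Two steps later, the objective error and the constraint violation are both $o(e^2)$. Hence the decrease tests hold. Moreover, the filter could object only if an earlier successful iterate had been closer to the solution, and an induction rules this out.

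Several ingredients come from earlier work. Lemma 3.1 is the usual Newton estimate for SQP [1], which was developed for predictor and accelerator steps in [8]. Playing the quadratic growth of an exact penalty function against the progress made over several steps goes back to the analyses of Chamberlain et al. [2] and Panier and Tits [10]. The closest filter analysis is that of Wächter and Biegler [13]. From it we take the ideas of comparing filter entries through a penalty function and of starting an induction once the early entries no longer matter; see also [11, 12]. Our simplification has three parts. We order the iterates by their distance to the solution, we obtain the growth estimate and the bounds on both predicted decreases from one inequality, and we dispense with the distinction between feasible and infeasible iterates.

**1.1. Notation and preliminaries.** We write $g=\nabla f$, $J$ for the Jacobian of $c$, $L(x,y)=f(x)-c(x)^Ty$, and $H(x,y)=\nabla^2_{xx}L(x,y)$. The norm $\|\cdot\|$ is Euclidean, and $[z]^-=\max\{-z,0\}$ componentwise. The constraint violation and the penalty function are

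$$v(x)=\|[c(x)]^-\|_1\quad\text{and}\quad \phi(x;\sigma)=f(x)+\sigma v(x).$$

A subscript $k$ or $*$ on $f$, $g$, $c$, $J$, or $v$ means evaluation at $x_k$ or $x_*$. A KKT pair $(x,y)$ satisfies $\nabla_xL(x,y)=0$ and $\min\{c(x),y\}=0$. A sequence converges R-superlinearly (R-quadratically) if its errors are bounded by a sequence that tends to zero Q-superlinearly (Q-quadratically).

## 2. The nonmonotone filter SQP method.

This section restates [7, Algorithm 1] in condensed notation. The constants $\eta_v,\beta,\gamma,\gamma_v,\gamma_f,\gamma_\phi$ lie in $(0,1)$, the constants $\delta_{\min}$ and $\delta_a$ are positive, and *max_fails* is a positive integer.

**2.1. Search direction computation.** Let

$$\ell^f_k(s)=f_k+g_k^Ts\quad\text{and}\quad \ell^v_k(s)=\|[c_k+J_ks]^-\|_1.$$

For any model $h$, write $\Delta h(s)=h(0)-h(s)$.

The *steering step* $s_k^s$ minimizes $\ell^v_k(s)$ subject to $\|s\|_\infty\le\delta_k$, where $\delta_k\ge\delta_{\min}$. If $\ell_k^v(s_k^s)=0$, the *predictor step* $s_k^p$ solves

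$$\underset{s}{\text{minimize}}\ \ g_k^Ts+\tfrac12s^TB_ks\quad\text{subject to}\quad c_k+J_ks\ge0, \tag{2.1}$$

where $B_k$ is symmetric and positive definite. Otherwise it minimizes $g_k^Ts+\frac12s^TB_ks+\sigma_k\ell_k^v(s)$, where $\sigma_k>0$ is the penalty parameter. Its multiplier vector is $y_k^p$, and $H_k=H(x_k,y_k^p)$.

The *search direction* is $s_k=(1-\tau_k)s_k^s+\tau_ks_k^p$, with $\tau_k\in[0,1]$ maximal subject to

$$\Delta\ell_k^v(s_k)\ge\eta_v\Delta\ell_k^v(s_k^s)\ge0. \tag{2.2}$$

Since $\ell_k^v$ vanishes at the solution of (2.1),

$$\ell_k^v(s_k^s)=0\quad\Longrightarrow\quad s_k=s_k^p\ \text{ solves (2.1)}. \tag{2.3}$$

With $\mathcal A_k=\{i:[c_k+J_ks_k^p]_i=0\}$, the *accelerator step* $s_k^a$ solves

$$\underset{s}{\text{minimize}}\ \ q_k^f(s):=\ell_k^f(s)+\tfrac12s^TH_ks\quad\text{subject to}\quad[c_k+J_ks]_{\mathcal A_k}=0,\ \ \|s-s_k^p\|\le\delta_a. \tag{2.4}$$

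The multipliers of the equality constraints, extended by zeros, form $y_k^a$.

An iteration that computes these steps may increase the penalty parameter both before and after the acceptance tests [7, (2.8) and (2.23)]. The update rules are not needed here, because the theorem assumes that the parameter is eventually constant. With $\ell_k^\phi=\ell_k^f+\sigma_{k+1}\ell_k^v$ and $q_k^\phi=q_k^f+\sigma_{k+1}\ell_k^v$, the predicted decreases are

$$\rho_k^f=\min\Big\{\Delta\ell_k^f(s_k),\max_{0\le\alpha\le1}\Delta q_k^f(\alpha s_k)\Big\},\qquad
\rho_k^\phi=\min\Big\{\Delta\ell_k^\phi(s_k),\max_{0\le\alpha\le1}\Delta q_k^\phi(\alpha s_k)\Big\}. \tag{2.5}$$

**2.2. Step acceptance.** The method maintains a set $\mathcal S$ of *successful* indices and a filter $\mathcal F_k$. We identify a filter entry $(v_i,f_i)$ with its index $i$. A point $x$ is *acceptable* to a set of indices if, for each $i$ in the set,

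$$v(x)\le\max\{\theta_i,\beta v_i\}\quad\text{or}\quad f(x)\le f_i-\gamma\min\{\theta_i,\beta v_i\}. \tag{2.6}$$

Here $\theta_i=v_i-\alpha_i\eta_v\Delta\ell_i^v(s_i^s)$, and $\alpha_i$ is the $i$th step length.

At iteration $k$, let $r=\max\{i\in\mathcal S:i\le k\}$ and consider the switching condition

$$\Delta\ell_r^f(s_r)<\gamma_v\Delta\ell_r^v(s_r). \tag{2.7}$$

A pair $(\alpha,s)$ with trial point $x=x_k+\alpha s$ is

- a *v-pair* if (2.7) holds and $x$ is acceptable to $\mathcal F_r\cup\{r\}$;
- an *o-pair* if (2.7) fails, $x$ is acceptable to $\mathcal F_r$, and $f(x)\le f_r-\gamma_f\alpha\rho_r^f$;
- a *p-pair* if $\phi(x;\sigma_{k+1})\le\phi(x_r;\sigma_{r+1})-\gamma_\phi\alpha\rho_r^\phi$;
- a *b-pair* if it is a p-pair and $v(x)<v_r$.

In *filter mode*, a pair *passes* if it is a v-, o-, or b-pair, tested in that order. In *penalty mode*, it passes if it is a p-pair.

**2.3. Statement of the algorithm.** The counter *fails* of [7] equals $k-r$, so the method can be written as follows.

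**Algorithm 1.** Start from $(x_0,y_0)$ in filter mode, with $\mathcal S=\{0\}$ and $\mathcal F_0=\emptyset$. For $k=0,1,\dots$, perform step 1 or step 2, and then step 3.

1. *Regular iteration* ($k-r\le$ *max_fails*). Compute the steps of section 2.1. Stop if $v_k>0$ and $\Delta\ell_k^v(s_k^s)=0$, or if $v_k=0$ and $s_k^p=0$. Otherwise set $x_{k+1}=x_k+s_k^a$ and $y_{k+1}=y_k^a$, and add $k+1$ to $\mathcal S$ if $(1,s_k^a)$ passes.
2. *Restart* ($k-r>$ *max_fails*). Reset $x_k$ to $x_r$ and restore the data of iteration $r$. Backtrack along $s_r^a$ and $s_r$ until a pair passes, seeking b-pairs only along $s_r$. Take its trial point as $x_{k+1}$ and add $k+1$ to $\mathcal S$.
3. *Update.* If a pair passed as a v- or b-pair, add $r$ to the filter. If it passed as a b-pair, enter penalty mode. If it passed in penalty mode and $x_{k+1}$ is acceptable to the filter, enter filter mode.

We need two elementary properties of the filter:

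$$\mathcal F_k\subseteq\{i\in\mathcal S:i<k\},\qquad v_i>0\ \text{ for all } i\in\mathcal F_k. \tag{2.8}$$

The first follows from step 3. For the second, suppose that $v_r=0$. Then no b-pair exists. Also, $s_r$ solves (2.1) by (2.3), and zero is feasible for that problem, so $\Delta\ell_r^f(s_r)\ge0=\Delta\ell_r^v(s_r)$. Hence no v-pair exists either, and $r$ never enters the filter.

## 3. Local convergence.

The following hypotheses are Assumptions 3.3, 4.1, and 4.2 of [7]. They are in force throughout this section.

*Assumption* 3.1. The eigenvalues of all the matrices $B_k$ lie in a fixed compact subinterval of $(0,\infty)$.

*Assumption* 3.2. Algorithm 1 produces infinitely many iterates, and $x_k\to x_*$, where $(x_*,y_*)$ is a KKT pair for (1.1). With $\mathcal A_*=\{i:[c_*]_i=0\}$ and $H_*=H(x_*,y_*)$,

(i) $H_*$ is positive definite on the null space of $[J_*]_{\mathcal A_*}$;

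(ii) $[y_*]_{\mathcal A_*}>0$;

(iii) $[J_*]_{\mathcal A_*}$ has full row rank.

*Assumption* 3.3. There is a constant $\bar\sigma>\|y_*\|_\infty$ such that $\sigma_k=\bar\sigma$ for all large $k$.

A hat denotes restriction to the rows in $\mathcal A_*$, as in $\hat c_k$ and $\hat J_k$. We set

$$d_k=x_k-x_*,\qquad e_k=\|d_k\|,\qquad \psi_k=\phi(x_k;\bar\sigma)-f_*.$$

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$ along regular iterations, which include all $k\in\mathcal S$. At these iterations $e_k>0$, since $x_k=x_*$ would give $v_k=0$ and $s_k^p=0$ and stop the algorithm.

We use Assumption 3.2(i) in a classical equivalent form (see [4]): there are $\kappa,\omega>0$ such that

$$\tfrac12u^TH_*u+\omega\|\hat J_*u\|^2\ge2\kappa\|u\|^2\quad\text{for all }u\in\mathbb R^n. \tag{3.1}$$

Indeed, otherwise there are unit vectors $u_j$ with $\frac12u_j^TH_*u_j+j\|\hat J_*u_j\|^2<1/j$. Any limit point $u$ of these has $\hat J_*u=0$ and $u^TH_*u\le0$, contradicting (i).

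The proof consists of three lemmas and an induction. Lemma 3.1 bounds the errors after an accelerator step, and Lemma 3.2 bounds the gap $\psi_k$ from below. Lemma 3.3 compares these bounds to show that a step passes, and Theorem 3.4 completes the argument. We start with the step estimates, which come from one linear system used twice.

**Lemma 3.1.** *Along regular iterations, the point $x_k^+:=x_k+s_k^a$ and the direction $s_k$ satisfy the following:*

(i) *$s_k=O(e_k)$ and $H_k\to H_*$;*

(ii) *$\|x_k^+-x_*\|+\|y_k^a-y_*\|=o(e_k)$, which improves to $O(e_k^2)$ if $H$ is Lipschitz continuous near $(x_*,y_*)$;*

(iii) *$|f(x_k^+)-f_*|+v(x_k^+)=O(e_k^2)$.*

*Proof.* For a symmetric matrix $M_k$, consider the equations

$$g_k+M_ks=J_k^Ty,\qquad \hat c_k+\hat J_ks=0, \tag{3.2}$$

in which $y$ is required to vanish outside $\mathcal A_*$. They are equivalent to

$$\begin{pmatrix}M_k&-\hat J_k^T\\ \hat J_k&0\end{pmatrix}
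\begin{pmatrix}d_k+s\\ \hat y-\hat y_*\end{pmatrix}
=\begin{pmatrix}M_kd_k-\nabla_xL(x_k,y_*)\\ \hat J_kd_k-\hat c_k\end{pmatrix}
=\begin{pmatrix}(M_k-H_*)d_k+o(e_k)\\ O(e_k^2)\end{pmatrix}, \tag{3.3}$$

where the last equality is Taylor's theorem. With $\hat J_*$ in place of $\hat J_k$, the coefficient matrix is nonsingular whenever $M_k$ is positive definite on the null space of $\hat J_*$, because $\hat J_*$ has full row rank. By continuity and compactness, the matrix in (3.3) therefore has a uniformly bounded inverse for large $k$, both when $M_k=B_k$ and when $M_k\to H_*$.

Take $M_k=B_k$. Then (3.3) gives $s=O(e_k)$ and $y-y_*=O(e_k)$. Thus, for large $k$,

$$\hat y>0,\qquad [c_k+J_ks]_i>0\ \text{ for } i\notin\mathcal A_*,\qquad \|s\|_\infty\le\delta_{\min}.$$

It follows that $\ell_k^v(s_k^s)=0$ and that $(s,y)$ is a KKT pair for the strictly convex problem (2.1). By (2.3), $s_k=s_k^p=s$, and so $\mathcal A_k=\mathcal A_*$. Since $\hat J_k$ has full row rank, $y_k^p=y=y_*+O(e_k)$. This proves (i).

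Now take $M_k=H_k$. The right-hand side of (3.3) is $o(e_k)$. In the Lipschitz case it is $O(e_k^2)$, because then $H_k-H_*=O(e_k)$ and the Taylor remainder is $O(e_k^2)$. The same bounds follow for $d_k+s$ and $y-y_*$. For large $k$, the matrix $\frac12H_k+\omega\hat J_k^T\hat J_k$ is positive definite by (3.1), so $H_k$ is positive definite on the null space of $\hat J_k$. Hence (3.2) makes $s$ the unique minimizer of $q_k^f$ subject to the equality constraints in (2.4). As $\|s-s_k^p\|\to0$, the trust-region constraint is inactive, and $(s,y)=(s_k^a,y_k^a)$. This proves (ii).

Finally, $\hat c_k+\hat J_ks_k^a=0$ and $s_k^a=O(e_k)$ give $\hat c(x_k^+)=O(e_k^2)$. The other constraints are positive at $x_k^+$ for large $k$, so $v(x_k^+)=O(e_k^2)$. Since $\nabla_xL(x_*,y_*)=0$, we also have

$$f(x_k^+)-f_*=L(x_k^+,y_*)-L(x_*,y_*)+\hat y_*^T\hat c(x_k^+)=O(e_k^2).\qquad\square$$

The next lemma shows that the gap $\psi_k$ is at least of order $e_k^2$ and essentially bounds both predicted decreases.

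**Lemma 3.2.** *For all sufficiently large regular $k$,*

$$\psi_k\ge\kappa e_k^2\quad\text{and}\quad\max\{\rho_k^f,\rho_k^\phi\}\le\psi_k+o(e_k^2).$$

*Proof.* For $\alpha\in[0,1]$, put $s=\alpha s_k$, $u=d_k+s$, and $z=c_k+J_ks$. All estimates below are uniform in $\alpha$. By Lemma 3.1(i) and Taylor's theorem, $u=O(e_k)$, $\hat z=\hat J_*u+O(e_k^2)$, and

$$q_k^f(s)-y_*^Tz=L(x_k,y_*)+\nabla_xL(x_k,y_*)^Ts+\tfrac12s^TH_ks=f_*+\tfrac12u^TH_*u+o(e_k^2).$$

By Assumptions 3.2(ii) and 3.3, there is $\mu>0$ with $\mu\le[y_*]_i\le\bar\sigma-\mu$ for all $i\in\mathcal A_*$. Considering the sign of each component of $z$, and then using $\hat z\to0$, we find for large $k$ that

$$y_*^Tz+\bar\sigma\|[z]^-\|_1\ge\mu\|\hat z\|_1\ge\omega\|\hat z\|^2=\omega\|\hat J_*u\|^2+o(e_k^2).$$

Adding the last two displays and applying (3.1) gives

$$q_k^\phi(\alpha s_k)\ge f_*+2\kappa\|d_k+\alpha s_k\|^2-o(e_k^2). \tag{3.4}$$

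Since $q_k^\phi(0)=f_*+\psi_k$, the choice $\alpha=0$ proves the first claim. Next, $\Delta\ell_k^v(\alpha s_k)\ge0$ by (2.2) and the convexity of $\ell_k^v$. Together with (3.4), this yields

$$\Delta q_k^f(\alpha s_k)\le\Delta q_k^\phi(\alpha s_k)\le\psi_k+o(e_k^2).$$

The second claim now follows from (2.5). $\square$

Call $k\in\mathcal S$ a *record* if $e_k\le e_i$ for all $i\in\mathcal S$ with $i\le k$. We now show that a late record is followed by a success within two steps, in either mode.

**Lemma 3.3.** *If $k$ is a sufficiently large record, then $k+1\in\mathcal S$ or $k+2\in\mathcal S$.*

*Proof.* Consider records $k$ with $k+1\notin\mathcal S$. Since *max_fails* $\ge1$, iteration $k+1$ is regular, with $r=k$ and $x_{k+1}=x_k^+$. It tests the pair $(1,s_{k+1}^a)$, whose trial point is $w=x_{k+1}^+$. Lemma 3.1(iii) at $k+1$ and Lemma 3.1(ii) at $k$ give

$$|f(w)-f_*|+v(w)=O(e_{k+1}^2)=o(e_k^2). \tag{3.5}$$

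We first show that $w$ is acceptable to $\mathcal F_k\cup\{k\}$ for large $k$. Fix $K$ such that $\psi_i\ge\kappa e_i^2$ for all $i\in\mathcal S$ with $i\ge K$, and let $k\ge K$. If $w$ violates (2.6) for some $i\in\mathcal F_k\cup\{k\}$, then

$$\beta v_i<v(w)\quad\text{and}\quad f_i<f(w)+\gamma\beta v_i<f(w)+\gamma v(w). \tag{3.6}$$

If $i<K$, then by (2.8) $v_i$ belongs to a fixed finite set of positive numbers. Since $v(w)\to0$, the first inequality in (3.6) is impossible for large $k$. If $i\ge K$, then (2.8), the record property, (3.6), and (3.5) give

$$\kappa e_k^2\le\kappa e_i^2\le\psi_i<f(w)-f_*+(\gamma+\bar\sigma/\beta)\,v(w)=o(e_k^2).$$

The two ends of this chain do not depend on $i$, so this too is impossible for large $k$.

We turn to the decrease conditions. By (3.5) and Lemma 3.2,

$$\phi(x_k;\bar\sigma)-\phi(w;\bar\sigma)=(1+o(1))\psi_k\quad\text{and}\quad\max\{\rho_k^f,\rho_k^\phi\}\le(1+o(1))\psi_k.$$

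Since $\psi_k>0$ and $\gamma_f,\gamma_\phi\in(0,1)$, for large $k$ we have

$$\phi(x_k;\bar\sigma)-\phi(w;\bar\sigma)\ge\max\{\gamma_f\rho_k^f,\ \gamma_\phi\rho_k^\phi\}. \tag{3.7}$$

Thus $(1,s_{k+1}^a)$ is a p-pair, which settles penalty mode. In filter mode, it is a b-pair if $v(w)<v_k$. If instead $v(w)\ge v_k$, then (3.7) implies $f_k-f(w)\ge\gamma_f\rho_k^f$. As $w$ is acceptable to $\mathcal F_k\cup\{k\}$, the pair is then a v-pair if (2.7) holds and an o-pair if it does not. In every case $k+2\in\mathcal S$. $\square$

We can now prove [7, Theorem 4.7]. The statement in [7] also names a radius $\delta$ supplied by one of its lemmas, which imposes no condition and does not appear in the conclusion.

**Theorem 3.4.** *Suppose that Assumptions 3.1–3.3 hold and that max_fails $>0$. Then $x_{k+1}=x_k+s_k^a$ for all large $k$, $x_k\to x_*$ Q-superlinearly, and $y_k\to y_*$ R-superlinearly. If, in addition, $\nabla_{xx}^2L$ is Lipschitz continuous near $(x_*,y_*)$, then these rates are Q-quadratic and R-quadratic, respectively.*

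*Proof.* The set $\mathcal S$ is infinite, because a long enough run of unsuccessful iterations forces a restart, and each restart adds an index to $\mathcal S$. Since $0<e_k\to0$ along $\mathcal S$, there are infinitely many records. Choose a record $k_0$ so large that Lemma 3.3 applies to all records $k\ge k_0$ and, by Lemma 3.1(ii), $\|x_j^+-x_*\|\le e_j$ for all regular $j\ge k_0$.

Let $k\ge k_0$ be a record, and let $k'$ be the next element of $\mathcal S$. Lemma 3.3 gives $k'\le k+2$, so iterations $k,\dots,k'-1$ are regular. Hence $e_{k'}\le e_k$, and $k'$ is again a record. By induction, every iteration $k\ge k_0$ is regular, so that $x_{k+1}=x_k^+$ and $y_{k+1}=y_k^a$.

Lemma 3.1(ii) now reads

$$e_{k+1}+\|y_{k+1}-y_*\|=o(e_k),$$

with $O(e_k^2)$ on the right in the Lipschitz case. This gives the Q-rates for $\{x_k\}$. It also gives $\|y_{k+1}-y_*\|\le e_k$ for large $k$, and hence the R-rates for $\{y_k\}$. $\square$

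## 4. Conclusions and discussion.

We have derived the local convergence theorem of [7], with its hypotheses and conclusions unchanged, from the Newton estimate (3.3) and the model bound (3.4). Because every quantity is compared with the optimal value $f_*$, there is no need for a ratio of actual to predicted decrease or for a comparison of the accelerator and Cauchy steps. The induction is short because a late accelerator step always reduces the distance to the solution, even when it increases the penalty function. Successes after one step and after two steps can therefore be treated alike.

The argument is purely local. As in [7, Theorem 4.7], convergence of the iterates and the strict inequality $\bar\sigma>\|y_*\|_\infty$ are assumed. The global convergence theory that [7] inherits from [6] is neither used nor reproved here.
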